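# The Best Translation Invariant Kernel for MMD Testing Against a Gaussian in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-sample tests based on the Maximum Mean Discrepancy (MMD) with standard kernels lose power as the dimension grows, even when the KL divergence is held fixed. We ask how much of this loss remains if one may use any translation invariant kernel, chosen with knowledge of both distributions. Let one distribution be the standard Gaussian, and let $\ell$ be the mean Hermite degree of the centered density ratio. We show that, when KL is at least a fixed constant, the worst-case sample size of the best permutation test over all dimensions is $e^{\Theta(\ell)}$. The upper bound holds in every dimension. The lower bound comes from one explicit pair, in dimension sufficiently large in terms of $\ell$, on which all these kernels fail at once. We also construct alternatives for which the MMD and its signal-to-noise ratio decay like any prescribed power of the dimension for every translation invariant kernel, although the best such kernel needs only a bounded number of samples.

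## 1 Introduction

The MMD test of Gretton et al. [2012a] decides whether two samples share a distribution by comparing kernel values within and between them. The kernels in common use, such as the Gaussian and Laplace kernels, are translation invariant: they depend only on the difference of two points.

Reddi et al. [2014] proposed judging such tests on *fair* alternatives, whose KL divergence from the null does not change with the dimension $d$. In several examples they calculated that the population MMD decays polynomially or exponentially in $d$, depending on the bandwidth. In simulations, the power decayed for every bandwidth they tried.

Their two-sample examples differ from the null along one direction, so a kernel that looks only along that direction is unaffected by $d$. This leaves open whether the whole class of translation invariant kernels suffers from dimension. Is there a smooth fair alternative that defeats all of them, however well they are tuned?

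We answer this question for a Gaussian null. For the population MMD and its signal-to-noise ratio the answer is yes, at any polynomial rate. For the power of the permutation test the answer is no. The worst-case cost of translation invariance is exponential in the roughness of the density ratio, and it stays bounded as $d$ grows.

Throughout, the kernel may depend on the two distributions and the sample size, but not on the data. Our upper bounds therefore describe what the class of kernels can do. They do not give a method for finding the kernel.

## 2 Summary of Contributions

**Dimension-free power.** The power of isotropic kernels in high dimensions has been studied in detail. Ramdas et al. [2015] treated mean differences, Zhu and Shao [2021] permutation tests, and Gao and Shao [2023] studentized tests. Yan and Zhang [2023] showed, in a linear model with independent components, that differences in higher moments require higher powers of $d$ samples. We show that no bound growing with $d$ extends to all translation invariant kernels. For a Gaussian null and an alternative of roughness $\ell$, some kernel needs only $e^{O(\ell)}/\chi^2$ samples (Theorem 1). No sparsity or product structure is assumed. Theorem 2 gives a dimension-free bound for moment differences when the null satisfies a Poincaré inequality and the density ratio is bounded.

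**Small MMD for every kernel.** Gretton et al. [2012b] select kernels by maximizing $\mathrm{MMD}^2$ divided by the standard deviation of the linear-time statistic. Reddi et al. [2014] caution that neither this ratio nor the MMD need determine power in high dimensions. For each $a$ we give smooth fair alternatives on which both quantities are $O(d^{-a})$, uniformly over normalized translation invariant kernels (Theorem 3). On the same alternatives, the best quadratic-time permutation test needs $O(1)$ samples.

**A lower bound for all kernels at once.** Liu et al. [2020] motivate deep kernels by the inflexibility of translation invariant ones. Domingo-Enrich and Mroueh [2021] prove population-level separations between fixed-kernel and feature-learning metrics. In view of Theorem 3, population bounds cannot show that the best kernel lacks power, so we bound the power directly. For one explicit fair pair in sufficiently high dimension, every translation invariant kernel needs $e^{\Omega(\ell)}$ samples (Theorem 4). The proof makes no moment or smoothness assumption on the kernel, and it does not average over a hidden direction.

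## 3 The Power of the Best Kernel in High Dimensions

We observe $n\ge2$ independent points from each of two distributions $P\ne Q$ on $\mathbb R^d$, with densities $p$ and $q$. Write $h=q-p$. A translation invariant kernel has the form $k(x-y)$, with $k$ real, continuous and positive definite. Its population statistic is
$$\mathrm{MMD}^2=\iint k(x-y)h(x)h(y)\,dx\,dy .$$

Pool the data as $Z_1,\dots,Z_{2n}$. For a balanced labeling $e\in\{\pm1\}^{2n}$, the unbiased statistic is
$$U(e)=\sum_{i\ne i'}w_{ii'}(e)\,k(Z_i-Z_{i'}),\qquad w_{ii'}(e)=\begin{cases}1/(n(n-1))&e_i=e_{i'},\\-1/n^2&e_i\neq e_{i'}.\end{cases}$$
Let $e^0$ be the true labeling, and let $\pi$ be the fraction of balanced $e$ with $U(e)\ge U(e^0)$. The level $\alpha$ permutation test rejects when $\pi\le\alpha$. The biased statistic gives the same test, since both statistics are decreasing functions of the between-sample sum. The test makes sense for any even measurable $k$.

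Except in Lemma 1 and Theorem 2, we take $P=\mathcal N(0,I_d)$ and write
$$f=\frac qp-1,\qquad \chi^2=\mathbb E_Pf^2,\qquad \ell(Q)=\frac{\mathbb E_P\|\nabla f\|^2}{\mathbb E_Pf^2}.$$
We call $\ell(Q)$ the *roughness* of $Q$. If $f=\sum_{j\ge1}f_j$ is the Hermite expansion by degree, then $\ell(Q)=\sum_jj\|f_j\|_2^2/\|f\|_2^2$ is the mean degree. For instance, $\mathcal N(\mu,I_d)$ has roughness at most $1+\|\mu\|^2$. We write $\mathrm{KL}$ for $\mathrm{KL}(Q\|P)$, and recall that $\mathrm{KL}\le\chi^2$. All proofs are in the Appendix.

### 3.1 Relating Power to the Law of Differences

Define the autocorrelation
$$H(z)=\int h(y+z)h(y)\,dy,$$
so that $\mathrm{MMD}^2=\int kH$. The quantity $\|H\|_1/4$ is the total variation distance between a random within-sample difference and a random between-sample difference.

**Lemma 1.** *Let $\alpha,\beta\in(0,1)$, and let $P\ne Q$ have densities. For every $n\ge C_{\alpha,\beta}\|h\|_1^2/\|H\|_1^2$, there is a characteristic translation invariant kernel whose level $\alpha$ permutation test has power at least $1-\beta$.*

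The kernel is a smooth approximation to the sign of $H$, plus a tall and narrow spike at the origin. The spike makes the kernel positive definite, and with high probability no pair of sample points meets it. This is a translation invariant form of the familiar diagonal shift of a similarity matrix (see Roth et al. [2003]).

### 3.2 Dimension-Free Bounds

The Fourier transform gives $\|H\|_1\ge\sup_w|\hat h(w)|^2$. This bound can vanish with $d$ for smooth fair alternatives, as Section 3.3 shows. Complex frequencies give a bound that does not.

**Lemma 2.** *Let $P=\mathcal N(0,I_d)$, and let $\chi^2$ and $\ell(Q)$ be finite. Then*
$$\|H\|_1\ge6^{-12\,\ell(Q)}\,\chi^2 .$$

Since $\|h\|_1^2\le\chi^2$, the two lemmas give our first theorem.

**Theorem 1.** *Let $P=\mathcal N(0,I_d)$, and let $\chi^2$ and $\ell(Q)$ be finite. For every*
$$n\ge C_{\alpha,\beta}\,\frac{6^{24\,\ell(Q)}}{\chi^2},$$
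*there is a characteristic translation invariant kernel whose level $\alpha$ permutation test has power at least $1-\beta$.*

If $\log(q/p)$ is $L$-Lipschitz, then $\mathbb E_P\|\nabla f\|^2\le L^2(1+\chi^2)<\infty$. This gives the following.

**Corollary 1.** *Let $P=\mathcal N(0,I_d)$. If $\log(q/p)$ is $L$-Lipschitz and $\mathrm{KL}\ge\kappa>0$, the conclusion of Theorem 1 holds for $n\ge C_{\alpha,\beta}\,\kappa^{-1}6^{24L^2(1+1/\kappa)}$, whatever the dimension.*

A related statement holds for other nulls, including products of Laplace distributions.

**Theorem 2.** *Let $P$ have a density and satisfy $\mathrm{Var}_P\,\phi\le\lambda\,\mathbb E_P\|\nabla\phi\|^2$ for all smooth $\phi$. Let $q=(1+f)p$ with $|f|\le b$. Suppose the moment tensors of $P$ and $Q$ agree below order $m$, and differ at order $m$ by at least $\delta>0$ in Frobenius norm. Then the conclusion of Theorem 1 holds for all $n\ge n_0(\lambda,b,m,\delta,\alpha,\beta)$.*

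These results are compatible with the lower bounds for a mean shift in an unknown direction discussed by Ramdas et al. [2015], because our kernel depends on $Q$.

### 3.3 Example: Smooth Fair Alternatives with Small MMD for Every Kernel

Let $\sigma_0$ and $\sigma_1$ be the null and alternative standard deviations of
$$k(x-x')+k(y-y')-k(x-y')-k(x'-y), \tag{1}$$
where $x,x'$ come from the first sample and $y,y'$ from the second. Up to a numerical factor, $\sqrt n\,\mathrm{MMD}^2/\sigma_1$ is the non-centrality parameter in Section 3.1 of Reddi et al. [2014].

**Theorem 3.** *Let $P=\mathcal N(0,I_d)$. For every integer $a\ge1$ there are alternatives $Q_d$ with*
$$\mathrm{KL}\to\kappa_0>0,\qquad\chi^2\to\tfrac12,\qquad\limsup_{d\to\infty}\ell(Q_d)\le2a+4,$$
*such that, for all large $d$, every translation invariant kernel satisfies*
$$\mathrm{MMD}^2\le C_a\,d^{-a}\min\{k(0),\sigma_0,\sigma_1\}.$$

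Thus the non-centrality parameter tends to zero for every kernel when $n=o(d^{2a})$. Yet by Theorem 1, some kernel reaches power $1-\beta$ with a number of samples that does not depend on $d$. The two facts are consistent because the spike dominates $k(0)$, $\sigma_0$ and $\sigma_1$, while the permutation test uses only the kernel values that are observed.

## 4 The Cost of Translation Invariance

We now show that the exponential dependence on roughness in Theorem 1 is necessary.

Fix $j\ge2$, and choose $M=\lfloor d/j\rfloor$ disjoint blocks $b$ of $j$ coordinates each. For a set $S$ of coordinates, write $x_S=\prod_{l\in S}x_l$. Let $[t]$ denote $t$ truncated to $[-\frac12,\frac12]$. For $\eta>0$, define $Q_\eta$ by
$$\frac{dQ_\eta}{dP}(x)=\prod_b\Big(1+\big[\eta\,x_b/\sqrt M\big]\Big). \tag{2}$$
This is a probability distribution because the $x_b$ are independent and symmetric under $P$.

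As $d\to\infty$, dominated convergence gives $\mathrm{KL}\to\eta^2/2$ and $\chi^2\to e^{\eta^2}-1$. Differentiating (2) gives $\mathbb E_P\|\nabla f\|^2\le j\eta^2e^{\eta^2}$. Hence $\ell(Q_\eta)\le j(1+\eta^2)$ for large $d$.

**Theorem 4.** *Fix $\alpha,\epsilon\in(0,1)$ and $\eta>0$. There are $c>0$ and $j_0$ such that the following holds for every $j\ge j_0$ and all $d\ge d_0(j,\alpha,\epsilon,\eta)$. For every $n\le e^{cj}$ and every even measurable $k:\mathbb R^d\to\mathbb R$, the level $\alpha$ permutation test of $\mathcal N(0,I_d)$ against $Q_\eta$ has power at most $\alpha+\epsilon$.*

The obstacle is translation invariance. As $d\to\infty$, the logarithm of (2) tends in law to $\mathcal N(-\eta^2/2,\eta^2)$, so $\|h\|_1$ has a positive limit that does not depend on $j$. By the first part of Appendix A, the kernel $\mathrm{sign}f(x)\,\mathrm{sign}f(y)$ then needs only $O(1)$ samples.

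The idea of the proof is as follows. A translation invariant statistic sees a point $x$ only through its noisy copies $x-Z_i$. Comparisons between sums over these copies are nearly determined by a bounded number of bits from each copy. The signal in (2) is spread over so many blocks that these bits contribute only additively, and each copy's contribution is exponentially small in $j$.

Let $n^*(Q)$ be the least $n$ at which some translation invariant kernel has power at least $1-\beta$.

**Corollary 2.** *Let $P=\mathcal N(0,I_d)$, and fix $\kappa>0$ and $0<\alpha<1-\beta<1$. There are $c,C>0$ such that, for all large $\ell$,*
$$e^{c\ell}\le\sup\big\{n^*(Q):\ d\ge1,\ \mathrm{KL}\ge\kappa,\ \chi^2<\infty,\ \ell(Q)\le\ell\big\}\le e^{C\ell}.$$

The upper bound is Theorem 1. For the lower bound, apply Theorem 4 with $\eta^2=2\kappa+1$, $j=\lfloor\ell/(1+\eta^2)\rfloor$ and $\epsilon<1-\beta-\alpha$.

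## 5 Conclusion

For a Gaussian null, the decay of the population MMD found by Reddi et al. [2014] can be strengthened to any polynomial rate, for all translation invariant kernels at once. The decay of power cannot be strengthened in this way for alternatives of bounded roughness. The worst-case sample size of the best kernel is exponential in the roughness and bounded in the dimension.

The constants $c$ and $C$ in Corollary 2 are far apart, and we have not determined the correct base of the exponential. We have also not addressed learning a good kernel from data, or the corresponding questions for distance correlation.

# Appendix

We use two standard facts about $P=\mathcal N(0,I_d)$ (see Janson [1997]).

**Nelson's hypercontractivity.** The operator $T_\rho f=\sum_j\rho^jf_j$ is the conditional expectation between two $\rho$-correlated standard Gaussian vectors. If $1<a\le b<\infty$ and $\rho^2\le(a-1)/(b-1)$, then $\|T_\rho f\|_b\le\|f\|_a$. In particular, a polynomial of degree $j$ satisfies $\|f\|_b\le C_{b,j}\|f\|_2$.

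**The transform of Bargmann [1961].** For $f\in L^2(P)$ and $w\in\mathbb C^d$, put $\mathcal Bf(w)=\mathbb E\,f(X)e^{w^\top X-w^\top w/2}$. This function is entire, and its homogeneous part of degree $j$ is $\mathcal Bf_j$. If $\zeta$ is a standard complex Gaussian vector and $0\le\rho\le1$, then $\mathbb E|\mathcal Bf(\rho\zeta)|^2=\|T_\rho f\|_2^2$.

## A Proof of Lemma 1

*Bounded functions.* We use the two-moment method of Kim et al. [2022]. Run the test with any symmetric function $g(x,y)$ such that $|g|\le1$ and $D=\iint g(x,y)h(x)h(y)\,dx\,dy>0$. Suppose $n\ge A\|h\|_1^2/D^2$. Since $D\le\|h\|_1^2$, we also have $nD\ge A$.

Fix the data, and let $e$ be a uniform balanced labeling. The rows of $w(e)$ sum to zero. Therefore $a_2=\mathbb Ew_{12}^2\le4/n^4$, $a_1=\mathbb Ew_{12}w_{13}$ and $a_0=\mathbb Ew_{12}w_{34}$ satisfy
$$a_2+(2n-2)a_1=0,\qquad 2a_1+(2n-3)a_0=0 .$$
Counting pairs of index pairs by their overlap gives
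$$\mathbb E_eU(e)^2\le2n(2n-1)\,a_2\,(2+4+2)\le128/n^2 .$$
By Markov's inequality, the test rejects whenever $U(e^0)\ge12/(n\sqrt\alpha)$.

Over the data, $U(e^0)$ has mean $D$. In its Hoeffding decomposition, each of the $2n$ first-order terms is a centered version of $\pm\frac2n\int g(Z_i,y)h(y)\,dy$. Each of the at most $2n^2$ second-order terms has variance at most $16/n^4$. Hence
$$\mathrm{Var}\,U(e^0)\le\frac{8\|h\|_1^2}n+\frac{32}{n^2},\qquad \Pr\Big(U(e^0)<\frac D2\Big)\le\frac{32}A+\frac{128}{A^2}.$$
If $A\ge24/\sqrt\alpha$ and $A$ is large in terms of $\beta$, the power is at least $1-\beta/2$.

*Positive definiteness.* The function $H$ is even and integrable. Choose an even $g\in C_c^\infty(\mathbb R^d)$ with $|g|\le1$ and $\int gH\ge\|H\|_1/2$. The argument above applies to $g(x-y)$, with $C_{\alpha,\beta}=4A$.

Let $s_t(z)=\prod_l(1-|z_l|/t)_+^2$. The Fourier transform of $(1-|z|)_+^2$ on the line is $4(w-\sin w)/w^3$, which lies between two positive multiples of $(1+w^2)^{-1}$. The transform $\hat g$ is real and rapidly decreasing. So for each $t>0$ and sufficiently large $A'$, the function
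$$k=g+A's_t$$
has a strictly positive, integrable Fourier transform. It is therefore positive definite and characteristic.

The tests based on $k$ and $g$ agree unless two sample points lie within sup-distance $t$. Since $P$ and $Q$ have densities, this has probability at most $\beta/2$ for small $t$. ∎

## B Proof of Lemma 2

The claim is homogeneous in $f$, and we use only that $\mathbb Ef=0$. So assume $\|f\|_2=1$. For independent $X,Y\sim P$, put
$$u(z)=\mathbb E\big[f(X)f(Y)\,\big|\,(X-Y)/\sqrt2=z\big].$$
Then $\|u\|_{L^1(P)}=\|H\|_1$ and $\|u\|_2\le1$. With $F=\mathcal Bf$, independence gives
$$\mathcal Bu(w)=F(w/\sqrt2)\,F(-w/\sqrt2).$$
By hypercontractivity and Hölder's inequality,
$$\big(\mathbb E|F(\zeta/2)F(-\zeta/2)|^2\big)^{1/2}=\|T_{1/\sqrt2}u\|_2\le\|u\|_{3/2}\le\|H\|_1^{1/3}. \tag{3}$$

We bound the left side from below on each complex line. Fix $\zeta$, and write $\phi(t)=F(t\zeta)=\sum_{j\ge1}a_jt^j$. Almost surely $\phi$ is not identically zero. Set
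$$A^2=\sum_j|a_j|^2,\qquad \log G=\frac1{2\pi}\int_0^{2\pi}\log|\phi(e^{i\vartheta}/2)|\,d\vartheta .$$

By Cauchy–Schwarz, $|\phi|\le A$ on the disc $|t|\le\frac12$. The function $\log(|\phi|/A)$ is thus subharmonic and nonpositive there. The Poisson kernel of this disc at the point $\frac16$ is at least $(\frac12-\frac16)/(\frac12+\frac16)=\frac12$. It follows that $\log(|\phi(\frac16)|/A)\le\frac12\log(G/A)$, that is,
$$|F(\zeta/6)|^2\le AG .$$

The functions $|\phi(t)|$ and $|\phi(-t)|$ have the same geometric mean on the circle. So $G^4$ is at most the average of $|\phi(t)\phi(-t)|^2$ over $|t|=\frac12$. The law of $\zeta$ is invariant under multiplication by $e^{i\vartheta}$, so (3) gives $\mathbb EG^4\le\|H\|_1^{2/3}$. Also $\mathbb EA^2=\sum_j\|f_j\|_2^2=1$. Therefore
$$\sum_j6^{-2j}\|f_j\|_2^2=\mathbb E|F(\zeta/6)|^2\le(\mathbb EA^2)^{1/2}(\mathbb EG^4)^{1/4}\le\|H\|_1^{1/6}.$$
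By Jensen's inequality, the left side is at least $6^{-2\ell(Q)}$. ∎

## C Proof of Theorem 2

Let $X,Y\sim P$ be independent. The vector $Z=X-Y$ satisfies a Poincaré inequality with constant $2\lambda$, and all its moments are finite.

Let $\Delta=\int x^{\otimes m}h(x)\,dx$, and let $S$ be the symmetrization of $\Delta\otimes\Delta$. Bombieri's inequality [Beauzamy et al., 1990] states that
$$\|S\|_F^2\ge\binom{2m}m^{-1}\|\Delta\|_F^4 .$$

Start from $\langle S,z^{\otimes2m}\rangle$ and add lower-order terms, in decreasing order of degree, to obtain a polynomial $a$ with $\mathbb E\nabla^ia(Z)=0$ for $0\le i<2m$. Applying the Poincaré inequality $2m$ times gives
$$\|a(Z)\|_2\le(2\lambda)^m(2m)!\,\|S\|_F .$$

Put $u(Z)=\mathbb E[f(X)f(Y)\mid Z]$. Since $h$ annihilates polynomials of degree below $m$, only the terms of $a(x-y)$ of degree $m$ in each variable contribute to
$$|\mathbb E\,a(Z)u(Z)|=\Big|\iint a(x-y)h(x)h(y)\,dx\,dy\Big|=\binom{2m}m\|S\|_F^2 .$$
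Hence $\|u(Z)\|_2\ge\delta^2/\big((2\lambda)^m(2m)!\big)$. As $|u|\le b^2$, we get $\|H\|_1=\mathbb E|u(Z)|\ge\|u(Z)\|_2^2/b^2$. Now apply Lemma 1, with $\|h\|_1\le2$. ∎

## D Proof of Theorem 3

Put $j=a+2$ and $m=\lfloor d/j\rfloor$. Constants in this section depend only on $j$. Let $x^1,\dots,x^j\in\mathbb R^m$ be disjoint groups of coordinates of $x$.

*A multilinear form.* There are signs such that
$$\Lambda(x)=m^{-j/2}\sum_{i_1,\dots,i_j}\pm\,x^1_{i_1}\cdots x^j_{i_j}\qquad\text{satisfies}\qquad|\Lambda(x)|\le Cm^{(1-j)/2}\prod_s\|x^s\| \tag{4}$$
for all real $x$. This is the Kahane–Salem–Zygmund argument. For random signs and fixed unit vectors, the unnormalized sum is 1-subgaussian. Take a union bound over a product of $1/(2j)$-nets of the unit spheres, of size at most $(1+4j)^{mj}$. The supremum is at most twice the maximum over this product.

*The alternative.* In each group, split $x_ix_{i'}$ as $(x_ix_{i'}-1_{i=i'})+1_{i=i'}$. This writes $\Lambda^2=\sum_{S\subseteq[j]}\xi_S$, where $S$ lists the groups in which the second summand is taken. Here $\xi_{[j]}=1$. The term $\xi_\emptyset$ has pure Hermite degree $2j$, and $\mathcal B\xi_\emptyset(w)=\Lambda(w)^2$.

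For any other $S$, flatten the coefficients of $\Lambda$ into a matrix $\Lambda_S$ whose rows are indexed by the groups in $S$. Since $\|\Lambda_S\|_F=1$,
$$\|\xi_S\|_2\le2^{j/2}\|\Lambda_S^\top\Lambda_S\|_F\le2^{j/2}\|\Lambda_S\|_{\rm op}.$$
A tensor of order $s$ with unit Frobenius norm is a sum of $m^{s-1}$ rank-one tensors whose norms total at most $m^{(s-1)/2}$. So (4) gives
$$\|\Lambda_S\|_{\rm op}\le Cm^{(j-2)/2}m^{(1-j)/2}=Cm^{-1/2}.$$
Thus $r=\Lambda^2-1-\xi_\emptyset$ satisfies $\|r\|_2\le Cm^{-1/2}$.

Nualart and Peccati [2005] show that a unit-variance sequence in a fixed Gaussian chaos tends to $\mathcal N(0,1)$ if all nontrivial self-contractions of its coefficient tensors tend to zero. Here the norms of those contractions are bounded by $C\max_S\|\Lambda_S^\top\Lambda_S\|_F$, with $S$ nonempty and proper. So $\Lambda(X)$ tends in law to $N\sim\mathcal N(0,1)$, and its moments converge by hypercontractivity.

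Let $f_0=\xi_\emptyset/2$, and define $Q_d$ by
$$1+f=\frac{(1+f_0)_+}{\mathbb E(1+f_0)_+}.$$
Since $1+f_0=(1+\Lambda^2-r)/2$, its negative part is at most $|r|^{2j}$. Hypercontractivity then gives $\|f-f_0\|_2\le Cm^{-j}$.

Consequently $\chi^2\to\frac12$, and $\mathrm{KL}\to\kappa_0=\mathbb E\,\Theta\log\Theta>0$, where $\Theta=(1+N^2)/2$. The normalizing constant is at least one, so $\|\nabla f\|_2^2\le\|\nabla f_0\|_2^2=2j\|f_0\|_2^2$. Hence $\limsup\ell(Q_d)\le2j$.

*The MMD.* Let $X,Y\sim P$ be independent, and let $v^2=\mathrm{Var}\,k(X-Y)$. For centered $\phi\in L^2(P)$, put
$$I(\phi)=\mathbb E\,k(X-Y)\phi(X)\phi(Y).$$
Subtracting the mean of $k(X-Y)$ and using Cauchy–Schwarz gives
$$I(\phi)\le v\|\phi\|_2^2,\qquad|I(f)-I(f_0)|\le Cvm^{-j}.$$
By Bochner's theorem, there is a nonnegative measure $\nu$, determined by $k$, with
$$I(\phi)=\int|\mathcal B\phi(iw)|^2e^{-\|w\|^2}\,d\nu(w).$$

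Take $\phi(x)=\prod_s(\|x^s\|^2-m)$. Then $|\mathcal B\phi(iw)|=\prod_s\|w^s\|^2$ and $\|\phi\|_2^2=(2m)^j$. By (4), $|\mathcal Bf_0(iw)|\le Cm^{1-j}|\mathcal B\phi(iw)|$ for all real $w$. Hence
$$\mathrm{MMD}^2=I(f)\le Cm^{2-2j}I(\phi)+Cvm^{-j}\le C'v\,m^{2-j}=C'v\,m^{-a}.$$

It remains to bound $v$. Clearly $v\le k(0)$. The even function $k(\sqrt2\,\cdot)$ has no Hermite component of degree one, so $\mathrm{Var}\,\mathbb E[k(X-Y)\mid X]\le v^2/4$. The doubly centered version of $k(X-Y)$ therefore has variance at least $v^2/2$. Under both hypotheses, it is the Hoeffding component of (1) for the pair $(x,x')$. Thus $v\le\sqrt2\min\{\sigma_0,\sigma_1\}$. ∎

## E Proof of Proposition 1

In this section and the next, $o(1)$ refers to $d\to\infty$ with all other numerical parameters fixed.

Let $R_\eta(x)=\prod_b(1+\eta x_b/\sqrt M)$. The squared norms of $R_\eta$ and $dQ_\eta/dP$ in $L^2(P)$, and their inner product, all tend to $e^{\eta^2}$. So
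$$\|dQ_\eta/dP-R_\eta\|_2=o(1).$$

Let $\tilde Q$ be the law of $(W+G)/\sqrt2$, where $W\sim Q_{2^{j/2}\eta}$ and $G\sim P$ are independent. The operator $T_{1/\sqrt2}$ is a contraction that sends $R_{2^{j/2}\eta}$ to $R_\eta$. Hence
$$\|d\tilde Q/dP-R_\eta\|_2=o(1),\qquad \mathrm{TV}(\tilde Q,Q_\eta)=o(1). \tag{5}$$

Let $r\ge3$, and let $x^1,\dots,x^r$ be independent, each with law $P$ or $\tilde Q$. Let $\bar x$ be their mean, let $\delta^s=x^s-\bar x$, and write $\delta=(\delta^1,\dots,\delta^r)$. Let $Y_i=\bar x+G_i/\sqrt2$ for $i\le N$, where the $G_i\sim P$ are independent of each other and of the $x^s$. Write $\Pr_0$ and $\mathbb E_0$ for the case in which every $x^s$ has law $P$.

**Proposition 1.** *Let $\mathcal A$ be an intersection of $J$ events, each of the form $\{\sum_{i\le N}v_i(\delta,Y_i)\le0\}$ with its own measurable real functions $v_i$. Put $\theta=1-1/r+2/r^2<1$. Then, uniformly over these functions,*
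$$|\Pr(\mathcal A)-\Pr\nolimits_0(\mathcal A)|\le C_{r,\eta}\,N\theta^{j/2}+o(1).$$

*Proof.* Under $\Pr_0$, the mean $\bar x\sim\mathcal N(0,I/r)$ is independent of $\delta$, and each $\delta^s\sim\mathcal N(0,(1-1/r)I)$.

**Step 1: replacing each $Y_i$ by a finite label.** Consider one of the $J$ inequalities. Work under $\Pr_0$, given $\delta$. Using independent auxiliary randomness to split atoms, write $v_i(\delta,Y_i)=V_i(\tau_i)$, where $V_i$ is the quantile function and $\tau_i$ is uniform on $(0,1)$. Fix an integer $K$, and define the label $A_i=\lceil K\tau_i\rceil$.

Given also $\bar x$, the labels are independent, with probabilities
$$\lambda_{i,a}(\bar x)=\mathbb E_G\,\psi_{i,a}(\bar x+G/\sqrt2),\qquad\psi_{i,a}(y)=\Pr(A_i=a\mid\delta,Y_i=y).$$
Each $\psi_{i,a}(Y_i)$ lies in $[0,1]$ and has mean $1/K$. The squared correlation between $\bar x$ and $Y_i$ is $2/(r+2)\le\frac12$. Hypercontractivity from $L^2$ to $L^3$ therefore gives $\mathbb E_0\lambda_{i,a}^3\le K^{-3/2}$. Summing over $a$, we find that $p_i=\max_a\lambda_{i,a}(\bar x)$ satisfies $\mathbb E_0p_i\le K^{-1/6}$.

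The set $\{\tau:\sum_iV_i(\tau_i)\le0\}$ is closed downward. Let $D^+\subseteq[K]^N$ index the grid cells that meet it, and $D^-$ those contained in it. If $a\in D^+$ and $a'<a$ in every coordinate, then $a'\in D^-$.

Given $(\delta,\bar x)$, represent the labels $A_i$ as nondecreasing functions of independent uniform variables $t_i$. Subtracting $p_i$ from $t_i$ strictly lowers $A_i$, almost surely on $\{t_i>p_i\}$. Translation preserves volume, so
$$\Pr(A\in D^+\mid\delta,\bar x)\le\Pr(A\in D^-\mid\delta,\bar x)+\sum_ip_i .$$
Thus the inequality agrees with $\{A\in D^+\}$ outside an event of $\Pr_0$-probability at most $NK^{-1/6}$.

Do this for all $J$ inequalities, and combine the labels of each $Y_i$ into one label in $[K]^J$. We obtain an event $\mathcal A'$, determined by $\delta$ and the labels, with
$$\Pr\nolimits_0(\mathcal A\triangle\mathcal A')\le JNK^{-1/6}.$$
By (5) and Cauchy–Schwarz, $\Pr(\mathcal A\triangle\mathcal A')\le C_{r,\eta}(JNK^{-1/6})^{1/2}$ for large $d$. We may let $K\to\infty$ after $d\to\infty$. So it suffices to prove the claim for $\mathcal A'$ with $K$ fixed, provided that $C_{r,\eta}$ does not depend on $K$.

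Under both laws, the conditional probability of $\mathcal A'$ given $(\delta,\bar x)$ is the same function
$$\Phi=\sum_{a_1,\dots,a_N}\Gamma(\delta,a)\prod_i\lambda_{i,a_i}(\bar x),\qquad\Gamma\in\{0,1\}.$$
Here $\lambda$ and $\psi$ now refer to the combined labels, and they depend on $\delta$.

**Step 2: derivatives of $\Phi$.** Let $\partial_S=\prod_{l\in S}\partial/\partial\bar x_l$. For each pair $\lambda,\psi$,
$$\partial_S\lambda=2^{|S|/2}\,\mathbb E_G\big[\psi(\bar x+G/\sqrt2)\,G_S\big].$$
The monomials $G_S$ are orthonormal, so Bessel's inequality gives, at every point,
$$\sum_S2^{-|S|}(\partial_S\lambda)^2\le1. \tag{6}$$

Let $S$ be a nonempty subset of a block. In the Leibniz expansion of $\partial_S\Phi$, separate the terms in which one factor receives all the derivatives:
$$\partial_S\Phi=2^{|S|/2}\sum_{i=1}^N\mathbb E_G[\Psi_iG_S]+E_S,$$
where
$$\Psi_i=\sum_a\Gamma(\delta,a)\,\psi_{i,a_i}(\bar x+G/\sqrt2)\prod_{i'\ne i}\lambda_{i',a_{i'}}(\bar x).$$
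The function $\Psi_i$ lies in $[0,1]$ and does not depend on $S$.

Every term of $E_S$ has two factors that are differentiated along nonempty subsets of the block. Its other factors are bounded, by (6). The blocks are disjoint, so Cauchy–Schwarz and (6) give
$$\sum_b\sum_{\emptyset\ne S\subseteq b}|E_S|\le C(N,K,J,j). \tag{7}$$

Fix $s$, and define $\mathcal D_b^s=\prod_{l\in b}(\delta^s_l+r^{-1}\partial_l)$. Expanding the product gives
$$\mathcal D^s_b\Phi=\delta_b^s\,\Phi+\sum_{i=1}^N\mathbb E_G[\Psi_i\,\Xi_b]+\sum_{\emptyset\ne S\subseteq b}r^{-|S|}\delta^s_{b\setminus S}E_S,$$
where
$$\Xi_b=\prod_{l\in b}\big(\delta^s_l+\sqrt2\,G_l/r\big)-\delta^s_b .$$

Multiply by fixed signs $\varepsilon_b$, sum over $b$ and divide by $\sqrt M$. We bound the three resulting terms in $L^2(\Pr_0)$.

- The first is at most $\theta^{j/2}$, because $|\Phi|\le1$ and the $\delta_b^s$ are orthogonal with variance $(1-1/r)^j$.
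- Given $\delta$, the $\Xi_b$ are independent and centered. Their variances are at most $\prod_{l\in b}((\delta^s_l)^2+2/r^2)$, which has mean $\theta^j$. Since $|\Psi_i|\le1$, the second term is at most $N\theta^{j/2}$.
- By fourth moments, $\max_{b,\,S\subseteq b}|\delta^s_{b\setminus S}|$ has $L^2$ norm $O(M^{1/4})$. By (7), the third term is $O(M^{-1/4})$.

Put $\omega=(N+1)\theta^{j/2}+o(1)$. Taking all signs positive, and then averaging over random signs, we obtain
$$\Big\|\frac1{\sqrt M}\sum_b\mathcal D_b^s\Phi\Big\|_2\le\omega,\qquad\frac1M\sum_b\|\mathcal D_b^s\Phi\|_2^2\le\omega^2. \tag{8}$$

**Step 3: interpolation.** Let $\eta_s=\eta$ if $x^s\sim\tilde Q$, and $\eta_s=0$ otherwise. Put
$$\Sigma_b=\sum_s\eta_sx^s_b,\qquad \Pi_t=\prod_b\big(1+t\Sigma_b/\sqrt M\big),\qquad0\le t\le1,$$
and let $\Pi_t^{(b)}$ omit the factor for block $b$.

By (5), $d\Pr/d\Pr_0$ is within $o(1)$ of $\prod_sR_{\eta_s}(x^s)$ in $L^2$. This product is in turn within $o(1)$ of $\Pi_1$, since both squared norms and the inner product tend to $\exp(\sum_s\eta_s^2)$. It therefore suffices to bound the derivative of $\mathbb E_0[\Pi_t\Phi]$ in $t$.

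We have $x_b^s=\prod_{l\in b}(\delta^s_l+\bar x_l)$, and $\Pi_t^{(b)}$ does not involve the coordinates in $b$. Gaussian integration by parts in these coordinates of $\bar x$ gives
$$\frac d{dt}\mathbb E_0[\Pi_t\Phi]=\sum_s\frac{\eta_s}{\sqrt M}\sum_b\mathbb E_0\big[\Pi_t^{(b)}x_b^s\,\Phi\big]=\sum_s\frac{\eta_s}{\sqrt M}\sum_b\mathbb E_0\big[\Pi_t^{(b)}\,\mathcal D_b^s\Phi\big].$$

Substitute $\Pi_t^{(b)}=\Pi_t-tM^{-1/2}\Sigma_b\Pi_t^{(b)}$. Both $\|\Pi_t\|_2$ and $\|\Sigma_b\Pi_t^{(b)}\|_2$ are at most $C_{r,\eta}$. By Cauchy–Schwarz, the first bound in (8) controls the part containing $\Pi_t$, and the second controls the rest. The derivative is thus at most $C_{r,\eta}\,\omega$ in absolute value. Integrating over $t$ completes the proof. ∎

## F Proof of Theorem 4

For fixed $j$ there are finitely many $n\le e^{cj}$. By (5), we may therefore replace $Q_\eta$ by $\tilde Q$, at a cost of $o(1)$ in power. All bounds below are uniform in $k$.

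**Step 1: finitely many permutations.** Let $B=\lceil128/\epsilon^3\rceil$ and $r=B+2$. Draw independent uniform balanced labelings $e^1,\dots,e^B$. Let $\hat\pi$ be the fraction of $m\le B$ with $U(e^m)\ge U(e^0)$. By Chebyshev's inequality, $|\hat\pi-\pi|\le\epsilon/8$ with probability at least $1-\epsilon/8$.

Let $\mathcal E=\{\hat\pi\le\alpha+\epsilon/8\}$. Since $\pi$ is a valid p-value, $\Pr_{\rm null}(\mathcal E)\le\alpha+3\epsilon/8$. Hence
$$\text{power}\le\alpha+\epsilon/2+\Pr\nolimits_{\rm alt}(\mathcal E)-\Pr\nolimits_{\rm null}(\mathcal E). \tag{9}$$

**Step 2: one point at a time.** Change the laws of the $n$ points in the second sample from $P$ to $\tilde Q$, one by one. In a given step, call the changing point $x$, and call the other $N=2n-1$ points $Z_i$.

Whether $Z_i$ has law $P$ or $\tilde Q$, we can write $Z_i=(W_i-G_i)/\sqrt2$, with $G_i\sim P$ independent of $W_i$. Condition on all the $W_i$ and all the labelings. Then
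$$\{U(e^m)\ge U(e^0)\}=\{L_m(x)\le t_m\},\qquad L_m(x)=\sum_ic_{mi}\,k(x-Z_i).$$
The coefficients $c_{mi}$ are fixed. The thresholds $t_m$ depend on $G=(G_i)$, but not on $x$.

For fixed $G$ and any $t\in\mathbb R^B$, put
$$\Delta(t)=(P-\tilde Q)\{x:L_m(x)\le t_m\text{ for all }m\}.$$
By inclusion–exclusion, the indicator of $\mathcal E$ is a linear combination of indicators of such sets, with some thresholds sent to $+\infty$. The coefficients have total absolute value at most $3^B$. So this step changes $\Pr(\mathcal E)$ by at most $3^B\,\mathbb E\|\Delta\|_\infty$.

**Step 3: removing the thresholds.** We integrate $\Delta^2$ against a product of marginals, as in Blum et al. [1961]. Draw $x^3,\dots,x^r$ independently from $(P+\tilde Q)/2$. For fixed $G$, let $F_m$ be the distribution function of $S_m=L_m(x^{m+2})$.

Fix $t$, and let $D=|\Delta(t)|$ and $\gamma=D/(4B)$. Then $F_m(t_m)\ge D/2\ge\gamma$. By the quantile representation of $S_m$, with probability at least $\gamma$ we have both $S_m\le t_m$ and $F_m(S_m)\ge F_m(t_m)-\gamma$.

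If this happens for every $m$, then $|\Delta(S)-\Delta(t)|\le2B\gamma=D/2$, where $S=(S_1,\dots,S_B)$. Taking the supremum over $t$ and averaging over $G$ gives
$$\mathbb E\|\Delta\|_\infty^{r}\le4(4B)^B\,\mathbb E\,\Delta(S)^2 . \tag{10}$$

Expand the square using two more independent points $x^1,x^2$. Then $\mathbb E\Delta(S)^2$ is a linear combination of the probabilities of
$$\mathcal A=\{L_m(x^s)\le L_m(x^{m+2})\text{ for }s=1,2\text{ and all }m\le B\}$$
under the $2^r$ ways of assigning $P$ or $\tilde Q$ to $x^1,\dots,x^r$. The coefficients sum to zero and have total absolute value $4$.

In the notation of Appendix E,
$$x^s-Z_i=\delta^s+Y_i-W_i/\sqrt2 .$$
Because $k$ depends only on differences, each of the $2B$ inequalities defining $\mathcal A$ has the form required by Proposition 1. Thus (10) gives
$$\mathbb E\|\Delta\|_\infty^r\le Cn\theta^{j/2}+o(1),$$
where $C$ depends only on $\epsilon$ and $\eta$. This bound is uniform in the variables we conditioned on.

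**Step 4: conclusion.** Applying Jensen's inequality and summing over the $n$ steps,
$$|\Pr\nolimits_{\rm alt}(\mathcal E)-\Pr\nolimits_{\rm null}(\mathcal E)|\le C'n^2\theta^{j/(2r)}+o(1).$$
Take $c=\log(1/\theta)/(8r)$. For $n\le e^{cj}$, the first term is at most $C'\theta^{j/(4r)}$, which is below $\epsilon/4$ once $j\ge j_0$. For $d\ge d_0$, the $o(1)$ terms, including the cost of replacing $Q_\eta$, total at most $\epsilon/4$. By (9), the power is at most $\alpha+\epsilon$. ∎
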